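# On the Radius of Convergence of Newton-SOR Methods for Semilinear Elliptic Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton-SOR methods for the five-point discretization of $-\Delta v+f(v)=0$ on the unit square, where $f\in C^2$ and $\inf f'>-2\pi^2$. The ordering is the natural one, and $2-\omega$ is of the order of the mesh width $h$, as it is for the optimal parameter. For every schedule of inner iterations allowed by Sherman's theorem, the radius of convergence in the root-mean-square or maximum norm exceeds $h$ by a factor tending to infinity. For suitable $f$, this factor grows arbitrarily slowly. For the schedule with $2^k$ sweeps at step $k$ we obtain two more sharp results. If $f'$ is bounded, the root-mean-square radius has worst-case order $h^{1/2}$. If $f=\sinh$, the usual estimate of $O(h^{-1}\ln(1/h))$ sweeps holds up to initial errors of order $h\ln(1/h)$, while larger errors of small size $r$ can cost $2^{cr/h}$ sweeps.

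## 1. Introduction

Let $F:\mathbb R^N\to\mathbb R^N$ have a zero $v^*$ at which its Jacobian is sparse and positive definite. A step of Newton's method replaces an approximation $v$ by

$$\mathcal N(v)=v-F'(v)^{-1}F(v). \tag{1.1}$$

A Newton-SOR method avoids the factorization in (1.1). At step $k$ it applies $m_k$ sweeps of successive overrelaxation to the linear system (cf. Ortega and Rheinboldt [9]).

Sherman [11] proved that such methods retain R-quadratic convergence when $m_k=2^k$. For a semilinear Poisson equation, he deduced that Newton-SOR reaches the discretization error in $O(h^{-1}\ln(1/h))$ sweeps, whether $m_k=1$ or $m_k=2^k$. These conclusions hold in some ball about $v^*$. Since the operation count concerns the limit $h\to0$, it matters how that ball depends on $h$.

For Newton's method the ball can be chosen independently of $h$ (cf. Allgower, Böhmer, Potra, and Rheinboldt [1]). There are also mesh-independent results for inner solvers of multigrid type, such as those of Brown, Vassilevski, and Woodward [3] and Brunner, Praetorius, and Streitberger [4]. The general theory of Dembo, Eisenstat, and Steihaug [5] treats one system at a time. We know of no earlier determination of the radius for Newton-SOR.

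In this paper we find its worst-case order for Sherman's model problem, with the natural ordering and nearly optimal relaxation.

* For every schedule covered by Sherman's theorem, the method tolerates initial errors equal to any fixed multiple of $h$. This is best possible: for any $\psi(h)\to\infty$, there is a smooth monotone nonlinearity for which an error of maximum norm at most $h\psi(h)$ causes divergence.
* For nonlinearities with bounded derivative and $m_k=2^k$, the worst-case root-mean-square radius has order $h^{1/2}$. On the same problems Newton's method has a radius independent of $h$, and the choice $m_k=1$ converges globally.
* For $-\Delta v+\sinh v=0$ and $m_k=2^k$, an initial error of any small fixed maximum norm can force a number of sweeps exponential in $N^{1/2}$.

The cause is transient growth in SOR. We show that the largest norm of a power of the SOR matrix has order $h^{-1/2}$ in the Euclidean norm and $h^{-1}$ in the maximum norm. The calculations of Euclidean norms by Young [13, Chapter 7] and by Hadjidimos and Neumann [7] concern the red-black ordering.

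Several of our tools are classical. The interpretation of SOR as a damped wave equation is due to Garabedian [6] and was developed by LeVeque and Trefethen [8]. Dispersion as a source of maximum-norm instability goes back at least to Thomée [14], and Bona and Saut [2] used dispersive focusing in a nonlinear problem. The energy identity for SOR, and the special property of the natural ordering that we exploit, are familiar from the theory of SSOR [13].

Section 2 describes the model problem, and Section 3 defines the methods and gives the linear estimates. Section 4 states the convergence results, and Section 5 draws their consequences. The main proofs are in the appendix.

## 2. A Model Problem

Consider

$$-\Delta v+f(v)=0\ \text{ in }(0,1)^2,\qquad v=0\ \text{ on the boundary},$$

where $f\in C^2(\mathbb R)$ and $f'\ge-\lambda$ for some $0\le\lambda<2\pi^2$. This is the problem of [11], with $g=-f$.

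Take an $n\times n$ interior mesh, with $h=1/(n+1)$ and $N=n^2$. Mesh functions vanish on the boundary. Put

$$(Lv)_{ij}=v_{i-1,j}+v_{i,j-1},\qquad A=4I-L-L^T.$$

The discrete system and its Jacobian are

$$F(v)=Av+h^2f(v)=0,\qquad J(v)=A+h^2\operatorname{diag}f'(v). \tag{2.1}$$

Scalar functions, including $|\cdot|$, act on vectors componentwise.

We write $\|v\|$ for the Euclidean norm, $\|v\|_M=(v^TMv)^{1/2}$, and

$$|v|_q=\Big(h^2\sum|v_{ij}|^q\Big)^{1/q},\qquad |v|_\infty=\max|v_{ij}|.$$

Thus $|v|_2=h\|v\|\le|v|_\infty$, and we call $|v|_2$ the root-mean-square norm. The letters $c,C$ denote positive constants independent of $h$, which may change from line to line. **All statements are for sufficiently small $h$.**

We need the discrete Sobolev inequalities

$$|v|_q\le Cq\|v\|_A\quad(2\le q<\infty),\qquad |v|_\infty\le C\ln(1/h)\|v\|_A. \tag{2.2}$$

The first follows by applying $\|w\|\le\sum_{\text{edges }xy}|w(x)-w(y)|$ to $w=|v|^{q/2}$. The second follows on taking $q=\ln(1/h)$.

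Let $J=A+h^2Q$, where $Q$ is diagonal and $Q\ge-\lambda I$. Then $\|v\|_A\le C\|v\|_J$, and

$$\|h^2\xi\|_{J^{-1}}\le C|\xi|_{4/3}\le C|\xi|_2,\qquad |h^2J^{-1}\xi|_\infty\le C|\xi|_\infty. \tag{2.3}$$

The first bound is dual to (2.2). For the second, $0\le J^{-1}\le(A-h^2\lambda I)^{-1}$ entrywise, and the last matrix is estimated by its sine expansion. Since $Jv^*=-h^2f(0)\mathbf 1$ for some such $J$, the unique solution of (2.1) satisfies $|v^*|_\infty\le V$, with $V$ independent of $h$.

Newton's method is easily analyzed with these bounds. If $e=v-v^*$, then

$$J(v)(\mathcal N(v)-v^*)=h^2\big(f'(v)e-f(v)+f(v^*)\big).$$

Hence $|\mathcal N(v)-v^*|_\infty\le C|e|_\infty^2$ for $|e|_\infty\le1$. If $f'$ is bounded, the expression in parentheses has modulus at most $C\min(|e|,e^2)\le C|e|^{3/2}$, and so

$$\|\mathcal N(v)-v^*\|_A\le C|e|_2^{3/2}. \tag{2.4}$$

Newton's method therefore has a mesh-independent ball of convergence in the maximum norm. When $f'$ is bounded, it has one in the root-mean-square norm as well.

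## 3. Newton-SOR Methods for the Model Problem

For $J=A+h^2Q$, the SOR splitting in the natural ordering is given by

$$D=4I+h^2Q,\qquad B=\omega^{-1}D-L,\qquad H=I-B^{-1}J.$$

We write $B(v)$ and $H(v)$ when $J=J(v)$. Throughout, $\omega=\omega(h)$ is fixed during the iteration and satisfies

$$ch\le2-\omega\le Ch. \tag{3.1}$$

By Young's formula [13], this includes the optimal parameter for $J(v^*)$.

Let $t_k=m_0+\dots+m_{k-1}$, and let $w_t$ be the approximation after $t$ sweeps in all. The outer iterates are $v^{(k)}=w_{t_k}$. For $t_k\le t<t_{k+1}$ and $v=v^{(k)}$, the method is

$$B(v)(w_{t+1}-w_t)=-F(v)-J(v)(w_t-v). \tag{3.2}$$

A sequence of positive integers $m_k$, independent of $h$, is an *admissible schedule* if

$$m_k\le t_k+m\quad\text{for all }k \tag{3.3}$$

with some fixed $m$. This is the hypothesis of [11, Theorem 4.1]. It includes $m_k=1$ and $m_k=2^k$.

The behavior of (3.2) is governed by the following linear result.

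**Theorem 3.1:** Let $-\lambda I\le Q\le\bar qI$, with $\bar q$ fixed. There is a constant $\gamma>0$ such that, for all $a$ and all $t\ge0$,

$$|H^ta|_2\le Ch^{-1/2}e^{-\gamma ht/2}|a|_2,\qquad |H^ta|_\infty\le Ch^{-1}e^{-\gamma ht/2}|a|_2. \tag{3.4}$$

Both powers of $h$ are attained. In the induced Euclidean and maximum norms,

$$\|H^t\|\ge ch^{-1/2}\quad(1\le t\le n),\qquad \|H^t\|_\infty\ge ch^{-1}\quad(n/3\le t\le n).$$

Two different errors produce the lower bounds. The first occupies only $O(n)$ mesh points most of the time, but fills the whole square once in every $n+1$ sweeps. The second is a small oscillation that contracts to a tall spike.

In a linear problem both disturbances pass without harm. In (3.2), an outer step may end at exactly the wrong sweep, and the next linearization is then made far from $v^*$.

## 4. Convergence Results

We measure the nonlinearity within distance $R$ of the solution by

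$$K(R)=1+\sup\left\{\frac{|f'(s+u)-f'(s)|}{\min(1,|u|)}:\ |s|\le V,\ 0<|u|\le R\right\}.$$

This is finite for finite $R$, and also for $R=\infty$ when $f'$ is bounded.

**Theorem 4.1:** Let the schedule be admissible. There are constants $c_0,C_0>0$ such that, if

$$r\ge h\quad\text{and}\quad K(C_0r/h)^2\,r\le c_0h^{1/2}, \tag{4.1}$$

then every initial guess with $|v^{(0)}-v^*|_2\le r$ gives

$$|v^{(k)}-v^*|_2\le Ce^{-cht_k}.$$

In particular, the error falls below $h^2r$ within $O(h^{-1}\ln(1/h))$ sweeps.

The next three theorems show that the orders given by (4.1) are sharp for bounded, unrestricted, and exponential growth of $f'$, respectively.

**Theorem 4.2:** Let $m_k=2^k$. There is a nondecreasing $f\in C^\infty$, bounded together with each of its derivatives, with the following property. For every small $h$, some initial guess with $|v^{(0)}-v^*|_2\le Ch^{1/2}$ produces iterates that have no limit.

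**Theorem 4.3:** Fix an admissible schedule, a parameter $\omega(h)$ satisfying (3.1), and a function $\psi(h)$ tending to infinity as $h\to0$. There is a nondecreasing $f\in C^\infty$, vanishing on $[-1,1]$, with the following property. For every small $h$, some initial guess with $|v^{(0)}-v^*|_\infty\le h\psi(h)$ gives $|v^{(k)}|_\infty\to\infty$.

In Theorem 4.3 we have $v^*=0$ and $J(v^*)=A$. The parameter fixed in advance may therefore be the optimal one, $2/(1+\sin\pi h)$.

**Theorem 4.4:** Let $f=\sinh$, and suppose that $m_k=2^k$ as long as $t_k<n/2$. The later $m_k$ are arbitrary. There are positive constants $r_0,c_1,C_1$ such that, for $C_1h\ln(1/h)\le r\le r_0$, some initial guess with $|v^{(0)}-v^*|_\infty\le r$ gives

$$|v^{(k)}-v^*|_2\ge c_1r\qquad\text{for all }k\le c_1r/h.$$

## 5. Ramifications for the Choice of Schedule

Let $r_q(h)$ be the supremum of the radii $r$ such that the method converges to $v^*$ whenever $|v^{(0)}-v^*|_q\le r$. Clearly $r_2(h)\le r_\infty(h)$.

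For small $h$, condition (4.1) is satisfied in three cases:

* by $r=Mh$, for any fixed $M\ge1$;
* by $r=ch^{1/2}$, when $f'$ is bounded;
* by $r=ch\ln(1/h)$, when $f=\sinh$, since we may then take $V=0$ and $K(R)\le2e^R$.

Together with Theorems 4.2–4.4, this gives the following.

**Corollary 5.1:**

(i) For every admissible schedule and every $f$ as in Section 2, $r_2(h)/h\to\infty$. For each such schedule, a suitable choice of $f$ makes even $r_\infty(h)/h$ grow arbitrarily slowly.

(ii) If $m_k=2^k$ and $f'$ is bounded, then $r_2(h)\ge ch^{1/2}$. For some such $f$, $r_2(h)\le Ch^{1/2}$.

(iii) If $m_k=2^k$ and $f=\sinh$, the estimate of $O(h^{-1}\ln(1/h))$ sweeps holds on a ball of radius $ch\ln(1/h)$ and fails on a ball of radius $Ch\ln(1/h)$. This is true in both norms.

These statements do not contradict [11, Theorem 4.1], which concerns a fixed system. They determine how far its application to Newton-SOR can be made uniform in $h$.

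For $f=\sinh$ and a small fixed $r$, doubling can require $2^{cr/h}$ sweeps. Capping $m_k$ at about $n$ removes the exponential cost. Theorem 4.4 still applies, however, and forces at least $cr/h^2$ sweeps.

Doubling can also be less reliable than either extreme, exact solution or a single sweep. We have treated Newton's method in Section 2. For $m_k=1$ and bounded $f'$, the standard descent argument applies (cf. Schechter [10]). Let $\Phi$ be the strongly convex function with gradient $F$, and let $d=-B(v)^{-1}F(v)$. Since $B+B^T-J=(2/\omega-1)D$,

$$\Phi(v+d)-\Phi(v)\le-\tfrac12(2/\omega-1)\,d^TDd+Ch^2\|d\|^2\le-ch\|d\|^2.$$

Thus $d\to0$ and $F(v^{(k)})\to0$ from every initial guess.

When $f'$ is bounded, there is a remedy that preserves the order of the operation count.

**Theorem 5.2:** Let $f'$ be bounded. Precede an admissible schedule by one outer step of $\lceil C_2h^{-1}\ln(1/h)\rceil$ sweeps, with $C_2$ sufficiently large. The resulting method converges on a root-mean-square ball whose radius is independent of $h$. It reaches error $h^2$ in $O(h^{-1}\ln(1/h))$ sweeps.

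## 6. Conclusion

The spectral radius of SOR gives the eventual speed of Newton-SOR, but the initial errors for which that speed is realized are determined by transient growth. For the model problem we have found the sharp scale in three classes of nonlinearities.

The unfavorable initial errors are rough, and the constants in the examples have not been optimized. We have not determined the maximum-norm radius when $f'$ is bounded, or the sharp radius when $f'$ grows polynomially.

## Appendix: Proofs of the Results

In Lemmas A.1–A.3 we assume $-\lambda I\le Q\le\bar qI$. The constants depend only on $\lambda$, $\bar q$, and (3.1). The *defects* $\xi_t$ of a sequence $p_t$ are defined by

$$B(p_{t+1}-p_t)+Jp_t=h^2\xi_t.$$

For $Q=0$, the left side is

$$\tfrac4\omega p_{t+1}-Lp_{t+1}+\big(4-\tfrac4\omega\big)p_t-L^Tp_t. \tag{A.1}$$

Passing to a general $Q$ changes $\xi_t$ pointwise by at most $C(|p_t|+|p_{t+1}|)$.

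**Lemma A.1:** We have $\|Bd\|_{J^{-1}}\le C\|d\|$ for all $d$. There is a $\gamma>0$ such that $B(y^+-y)+Jy=h^2\xi$ implies

$$\|y^+\|_J^2\le(1-\gamma h)\|y\|_J^2+Ch|\xi|_2^2. \tag{A.2}$$

*Proof:* Each entry of $(2I-L^T)z$ is a sum of two first differences, so $\|(2I-L^T)z\|^2\le2\|z\|_A^2$. The matrix $B^T-(2I-L^T)$ is diagonal with entries $O(h)$. By (2.2), $\|B^Tz\|\le C\|z\|_J$, and the first assertion follows by duality.

Put $d=y^+-y$. Since $B+B^T-J=(2/\omega-1)D$,

$$\|y^+\|_J^2-\|y\|_J^2=-(2/\omega-1)\,d^TDd+2h^2d^T\xi. \tag{A.3}$$

The right side is at most $-ch\|d\|^2+Ch|\xi|_2^2$. Moreover,

$$\|y\|_J=\|h^2\xi-Bd\|_{J^{-1}}\le C|\xi|_2+C\|d\|.$$

These two inequalities give (A.2). ∎

The identity (A.3) needs no upper bound on $Q$, so $\|H\|_J<1$ for every $Q\ge-\lambda I$. Also, (A.2) implies

$$\|p_t-H^tp_0\|_J^2\le Ch\sum_{s<t}|\xi_s|_2^2. \tag{A.4}$$

**Lemma A.2:** Let $\rho=(\omega-1)^{1/2}$, and let $T$ be a positive integer not divisible by $n+1$. There is a sequence $p_t$ with

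$$|p_0|_2\le Ch^{1/2},\qquad |p_t|_\infty\le2\rho^{2t},\qquad p_T\ge\rho^{2T+2n}\ \text{ at every interior point}.$$

Its defects satisfy $\sum_{t\ge0}|\xi_t|_2^2\le C$, even if $Q$ varies with $t$. The constants do not depend on $T$.

*Proof:* Let $\chi(s)=1$ if $s\equiv T\pmod{n+1}$, and $\chi(s)=0$ otherwise. Set

$$u_t(i,j)=\chi(t)-\chi(t+i)-\chi(t+j)+\chi(t+i+j),\qquad p_t(i,j)=\rho^{2t+i+j}u_t(i,j).$$

Then $u_t$ vanishes when $i$ or $j$ is $0$ or $n+1$. Checking its four terms separately on $\mathbb Z^2$ gives

$$2(u_{t+1}+u_t)=Lu_{t+1}+L^Tu_t.$$

Consequently (A.1) equals

$$\rho^{2t+i+j+1}\,(4\rho/\omega-2)\,(u_{t+1}+u_t).$$

Since $4\rho/\omega-2=-2(1-\rho)^2/\omega=O(h^2)$, we have $|\xi_t|\le C(|p_t|+|p_{t+1}|)$.

We always have $|u_t|\le2$. If $t\equiv T$, then $u_t\ge1$ throughout the interior. Otherwise $u_t$ has at most $3n$ nonzero entries, and $|u_t|_2^2\le12h$. This gives the three displayed bounds.

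The sum of $|u_t|_2^2$ over one period is at most $16$. Since $\rho^{n+1}\le e^{-c}$, it follows that $\sum_t|p_t|_2^2\le C$. ∎

**Lemma A.3:** Let $n/3\le T\le n$. There is a vector $a$ with $|a|_\infty\le Ch$ such that

(i) $|H^Ta|_\infty=1+O(h\ln(1/h))$;

(ii) $|H^ta|_\infty\le1-c$ for $0\le t<T$;

(iii) $|H^ta|_q\le Cqh$ for $0\le t\le T/2$ and $2\le q<\infty$.

*Proof:* Put $z_j=e^{\mathrm i\theta_j}$ and $\zeta=z_1+z_2$. On $\mathbb Z^2$, expression (A.1) vanishes for $\kappa_\omega(\theta)^te^{\mathrm i\theta\cdot x}$, where

$$\kappa_\omega=\frac{4/\omega-4+\zeta}{4/\omega-\bar\zeta}.$$

For $\omega=2$ we have $\kappa_2=e^{\mathrm iS}$, with $S=\pi+2\arg(2-\zeta)$. Differentiation gives

$$\partial_jS=2\operatorname{Im}\frac{-\mathrm iz_j}{2-\zeta},\qquad \partial_j\partial_lS=2\operatorname{Im}\left(\frac{\delta_{jl}z_j}{2-\zeta}+\frac{z_jz_l}{(2-\zeta)^2}\right).$$

At $(\pi/2,-\pi/2)$, the gradient is zero and the Hessian is $\operatorname{diag}(1,-1)$. Fix a small closed disc about this point on which the Hessian is nonsingular and $|\nabla S|\le1/8$. Let $g\ge0$ be smooth and supported in the disc, with $\int g=1$.

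Let $x_0$ be a central mesh point, in integer coordinates. For $0\le t\le T$ put $s=T-t$ and

$$p_t(x)=\operatorname{Re}\int g\,\kappa_\omega^{-s}e^{\mathrm i\theta\cdot(x-x_0)}\,d\theta=\operatorname{Re}\int g_s\,e^{\mathrm i(\theta\cdot(x-x_0)-sS)}\,d\theta,$$

where $g_s=g\,(\kappa_2/\kappa_\omega)^s$. On the disc, $\kappa_2/\kappa_\omega-1$ and each of its derivatives are $O(h)$. Since $s\le n$, each derivative of $g_s$ is bounded uniformly in $s$ and $h$.

We use the stationary phase estimate [12, Chapter VIII]: when the Hessian of $S$ is nonsingular on the support, such an integral in two variables is $O((1+s)^{-1})$, uniformly in $x$. The constant depends on only finitely many derivatives of the amplitude. Together with Parseval's identity, this gives

$$|p_t|_\infty\le\frac C{1+s},\qquad |p_t|_2\le Ch. \tag{A.5}$$

Clearly $|p_T|_\infty=p_T(x_0)=1$.

We claim that $|p_t|_\infty\le1-c$ for $s\ge1$. By (A.5), only boundedly many values of $s$ need attention, and for these $g_s=g+O(h)$. For each such $s$, the modulus of $\int g\,e^{\mathrm i(\theta\cdot y-sS)}d\theta$ is less than $1$, because the phase is not constant. It tends to $0$ as $|y|\to\infty$, so its supremum over $y\in\mathbb Z^2$ is less than $1$. This proves the claim.

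On the boundary of the mesh, $|x-x_0|\ge n/2$, so the gradient of the phase has length at least $3n/8$. Four integrations by parts give $p_t(x)=O(h^4)$ there. The restriction of $p_t$ to the interior therefore has defects $O(h^2)$ when $Q=0$. For general $Q$, (A.5) gives $|\xi_t|_2\le Ch$.

By (A.4), $\|p_t-H^tp_0\|_J\le Ch$ for $t\le T$. Take $a=p_0$ and apply (2.2). ∎

**Proof of Theorem 3.1:** Put $a_t=H^ta$ and

$$y_t=(I-H)^{-1}a_t=J^{-1}Ba_t.$$

Then $y_{t+1}=Hy_t$ and $y_t-y_{t+1}=a_t$. Lemma A.1 gives

$$\|y_t\|_J\le Ce^{-\gamma ht/2}\|a\|.$$

By (A.3), $ch\|a_t\|^2\le\|y_t\|_J^2$. This proves the first bound in (3.4).

For a mesh point $x$, let $B^Tz$ be the corresponding unit vector. Since $B$ is triangular,

$$\|z\|_J^2\le2z^TB^Tz=2z(x)=2/B_{xx}\le C.$$

Hence $|a_t(x)|=|z^TJy_t|\le C\|y_t\|_J$, which proves the second bound.

For $1\le T\le n$, Lemma A.2, (A.4), and (2.2) give

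$$|H^Tp_0|_2\ge c-Ch^{1/2},\qquad |p_0|_2\le Ch^{1/2}.$$

This is the Euclidean lower bound. The other lower bound follows from Lemma A.3(i). ∎

We now compare the nonlinear iteration with the linear one. Let $J,B,H$ be evaluated at $v^*$, and write

$$a_t=H^t(v^{(0)}-v^*),\qquad y_t=w_t-v^*-a_t,\qquad e_k=v^{(k)}-v^*,$$

$$\Gamma_k(x)=\max_{|u|\le|e_k(x)|}\big|f'(v^*(x)+u)-f'(v^*(x))\big|.$$

Note that $y_0=0$. In the next two lemmas, the constants and the required smallness of $h$ depend on $f$ only through $\lambda$ and an upper bound for $f'(v^*)$.

**Lemma A.4:** There is an $\varepsilon_0>0$ such that, if $|\Gamma_k|_4\le\varepsilon_0$ and $t_k\le t<t_{k+1}$, then

$$\|y_{t+1}\|_J^2\le(1-\gamma h/2)\|y_t\|_J^2+Ch\,\Xi_t^2,\qquad \Xi_t=\big|\Gamma_k\,(|e_k|+|a_t|+|a_{t+1}|)\big|_2.$$

*Proof:* Put $v=v^{(k)}$ and $z_t=a_t+y_t$. By (3.2), both $z_t$ and $y_t$ have the defect

$$\xi_t=f'(v)e_k-f(v)+f(v^*)-\big(f'(v)-f'(v^*)\big)\big((1-\omega^{-1})z_t+\omega^{-1}z_{t+1}\big).$$

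Thus $|\xi_t|\le\Gamma_k(2|e_k|+|z_t|+|z_{t+1}|)$. Hölder's inequality and (2.2) give

$$|\xi_t|_2\le2\Xi_t+C\varepsilon_0\big(\|y_t\|_J+\|y_{t+1}\|_J\big).$$

Insert this in (A.2). For small $\varepsilon_0$, the last two terms can be absorbed. ∎

**Lemma A.5:** Let the schedule be admissible, and put $\nu=e^{-\gamma h/8}$. There are constants $c_3,C_3,C_4>0$ with the following property. Let $R\le\infty$ and $K=K(R)$, and suppose that for all $t$,

$$|a_t|_2\le\alpha\nu^{4t},\qquad K^2\alpha\le c_3,\qquad |a_t|_\infty+C_4K\alpha\ln(1/h)\le R.$$

Then $\|y_t\|_J\le C_3K\alpha\nu^t$ for all $t$.

*Proof:* We use induction on $t$. Suppose the conclusion holds through time $t$, where $t_k\le t<t_{k+1}$. If $C_4$ is a sufficiently large multiple of $C_3$, then (2.2) gives $|e_k|_\infty\le R$. Hence $\Gamma_k\le K\min(1,|e_k|)$, and pointwise

$$\Gamma_k\le K\big(|a_{t_k}|^{1/2}+|y_{t_k}|\big),\qquad \Gamma_k|e_k|\le K\big(2|a_{t_k}|+4y_{t_k}^2\big).$$

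The first inequality gives

$$|\Gamma_k|_4\le K\alpha^{1/2}+CC_3K^2\alpha\le\varepsilon_0,$$

provided $c_3$ is small in terms of $C_3$.

By (3.3), $\nu^{2t_k}\le\nu^{t-m}\le2\nu^t$. If also $C_3^2c_3\le1$, the second inequality and $\Gamma_k\le K$ give

$$\Xi_t\le CK\big(\alpha+C_3^2K^2\alpha^2\big)\nu^t\le CK\alpha\nu^t,$$

with $C$ independent of $C_3$. Lemma A.4 now yields

$$\|y_{t+1}\|_J^2\le\big((1-\gamma h/2)C_3^2+Ch\big)K^2\alpha^2\nu^{2t}.$$

Since $\nu^2\ge1-\gamma h/4$, the induction closes when $\gamma C_3^2\ge4C$. ∎

**Proof of Theorem 4.1:** By (3.4), we may take $\alpha=Crh^{-1/2}$, and $|a_t|_\infty\le Cr/h$. Put $R=C_0r/h$ with $C_0=C+1$.

For small $c_0$, condition (4.1) implies $K^2\alpha\le c_3$ and $K\le h^{-1/4}$. In particular, $C_4K\alpha\ln(1/h)\le r/h$. Lemma A.5 applies and gives

$$|e_k|_2\le CK\alpha\nu^{t_k}\le C\nu^{t_k}.$$

The count of sweeps follows from $r\ge h$ and $t_{k+1}\le2t_k+m$. ∎

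**Proof of Theorem 5.2:** Let $|v-v^*|_2\le r\le1$. A preliminary step of $M$ sweeps produces

$$v'=\mathcal N(v)+H(v)^M\big(v-\mathcal N(v)\big).$$

By (2.4), Lemma A.1, and the choice of $M$,

$$\|v'-v^*\|_A\le Cr^{3/2}+Ce^{-chM}r/h\le Cr.$$

For the iteration started at $v'$, (A.2) therefore gives $|a_t|_2\le Cr\nu^{4t}$. For a sufficiently small fixed $r$, apply Lemma A.5 with $R=\infty$ and $\alpha=Cr$. ∎

**Proof of Theorem 4.2:** We first construct a problem on which approximate Newton steps can alternate between two sets. We then use Lemma A.2 to enter one of those sets. For a set $X$ of mesh points, write $\operatorname{meas}X=h^2\#X$.

*The nonlinearity.* Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Take

$$f(v)=\eta(v/\varepsilon)-1,\qquad b(v)=vf'(v)-f(v),$$

where $\varepsilon$ is chosen below. Then $J(v)\mathcal N(v)=h^2b(v)$ and $0\le b\le\beta$, with $\beta$ independent of $\varepsilon$. Moreover, $b=1$ for $v\le\varepsilon$, and $b=0$ for $v\ge2\varepsilon$. In particular $\|\mathcal N(v)\|_A\le C$ for all $v$, including $v=v^*$.

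Let $\phi=h^2A^{-1}\mathbf 1$. We claim that $\varepsilon$ can be fixed so that

$$\operatorname{meas}\{\phi\ge3\varepsilon\}\ge\tfrac12,\qquad \beta h^2A^{-1}\mathbf 1_{\{\phi<3\varepsilon\}}\le\varepsilon/2. \tag{A.6}$$

Use coordinates in the unit square, and put $s=x_1+x_2$ and $u=-x_1x_2\ln s$. By convexity of $-\ln s$, the five-point operator applied to $u$ is at most

$$hs\ln\frac{s+h}{s-h}\le4h^2.$$

Since $u\le0$ on the boundary, $\phi\ge u/4$.

For a small $\delta$, define $\varepsilon$ by $3\varepsilon=\frac14\delta^2\ln(1/(2\delta))$. Consider the ring of mesh points at distance $\delta'\in[\delta,\delta+h)$ from the boundary. The function $u(\delta',x_2)$ is concave for $\delta'\le x_2\le\frac12$, and its smaller endpoint value is at $x_2=\delta'$. By symmetry, $\phi\ge3\varepsilon$ on the ring. By the minimum principle, the same holds inside the ring.

Thus $\{\phi<3\varepsilon\}$ lies in four boundary strips of width $\delta$. For the strip $x_1<\delta$, use the concave barrier equal to $x_1(4\delta-x_1)/2$ for $x_1\le2\delta$ and constant thereafter. Adding the four barriers gives

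$$h^2A^{-1}\mathbf 1_{\{\phi<3\varepsilon\}}\le8\delta^2.$$

Since $\varepsilon/\delta^2\to\infty$ as $\delta\to0$, (A.6) follows. From now on $\varepsilon$ is fixed.

*Two alternating sets.* For $0<\alpha<1/4$, let

$$\mathcal S_1=\{v:\operatorname{meas}\{v>\varepsilon\}\le\alpha\},\qquad \mathcal S_2=\{v:\operatorname{meas}\{v<\phi-\varepsilon\}\le\alpha\}.$$

These sets are closed, and they are disjoint by (A.6). Suppose that

$$|v^+-\mathcal N(v)|_4\le\alpha^{1/2}. \tag{A.7}$$

If $v\in\mathcal S_1$, we use

$$J(v)(\mathcal N(v)-\phi)=h^2\big(b(v)-1-f'(v)\phi\big).$$

The expression in parentheses is bounded and vanishes where $v\le\varepsilon$. By (2.2) and (2.3), $|v^+-\phi|_4\le C\alpha^{1/2}$. Hence $\operatorname{meas}\{v^+<\phi-\varepsilon\}\le C\alpha^2$.

If $v\in\mathcal S_2$, put $X=\{v<\phi-\varepsilon\}$. Then $b(v)\le\beta(\mathbf 1_{\{\phi<3\varepsilon\}}+\mathbf 1_X)$. Since $0\le J(v)^{-1}\le A^{-1}$ entrywise, (A.6) gives

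$$\mathcal N(v)\le\varepsilon/2+\beta h^2A^{-1}\mathbf 1_X.$$

The last term has $|\cdot|_4$-norm at most $C\alpha^{1/2}$. Hence $\operatorname{meas}\{v^+>\varepsilon\}\le C\alpha^2$.

Fix $\alpha$ with $C\alpha^2\le\alpha$. Every step satisfying (A.7) then maps $\mathcal S_1$ into $\mathcal S_2$ and $\mathcal S_2$ into $\mathcal S_1$.

*Entering the cycle.* Take $p_t$ from Lemma A.2, and start at $v^{(0)}=v^*-\sigma p_0$. The numbers $T$ and $\sigma$ will be chosen below, with $\sigma^2h\le1$. The constants in the following estimates depend on neither.

The sequence $Y_t=w_t+\sigma p_t$ starts at $v^*$. During the step from $v=v^{(l)}$ it satisfies

$$B(v)(Y_{t+1}-Y_t)+J(v)Y_t=h^2\big(b(v)+\sigma\xi_t\big),\qquad \sum_t|\xi_t|_2^2\le C.$$

Move the terms containing $f'(v)$ to the right and apply (A.2) with $Q=0$. This gives

$$\|Y_{t+1}\|_A^2\le(1+Ch)\|Y_t\|_A^2+Ch\big(1+\sigma^2|\xi_t|_2^2\big),$$

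so $\|Y_t\|_A\le Ce^{Cht}$. Applying (A.2) instead to $Y_t-\mathcal N(v^{(l)})$, with $J=J(v^{(l)})$, gives

$$\|Y_{t_{l+1}}-\mathcal N(v^{(l)})\|_A\le Ce^{-chm_l}\big(\|Y_{t_l}\|_A+1\big)+C\sigma h^{1/2}. \tag{A.8}$$

Use the first estimate until $Ce^{-chm_l}\le\frac12$, which occurs at a bounded value of $ht_l$. Use (A.8) afterwards. We obtain $\|Y_{t_l}\|_A\le C$ for all $l$.

Fix $Z\ge1$ so large that $\operatorname{meas}\{Y_{t_l}>Z\}\le C/Z^4\le\alpha$. For a large constant $\tau$, choose

$$T=t_k=2^k-1,\qquad \tau\le hT\le5\tau,$$

with $T$ not divisible by $n+1$. This is possible because the range contains two consecutive values $T$ and $2T+1$, which are coprime.

Set $\sigma=Z\rho^{-2T-2n}\le CZe^{C\tau}$. Then $v^{(k)}\le Y_T-Z$, so $v^{(k)}\in\mathcal S_1$.

For $l\ge k$ we have $m_l\ge T$ and $t_{l+1}\ge2T$. Lemma A.2 and (A.8) give

$$|v^{(l+1)}-\mathcal N(v^{(l)})|_4\le CZe^{-c\tau}+C\sigma h^{1/2}.$$

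Choose $\tau$ large and then $h$ small, so that $\sigma^2h\le1$ and (A.7) holds for all $l\ge k$. The iterates alternate between two disjoint closed sets and have no limit. Finally, $|v^{(0)}-v^*|_2\le C\sigma h^{1/2}$, and $\sigma$ is bounded independently of $h$. ∎

**Proof of Theorem 4.3:** Fix a small $h_0$. For each mesh with $h\le h_0$, (3.3) provides an outer time $T=t_k\in[n/3,n]$. Let $a^h$ be the vector of Lemma A.3 for this $T$ and $Q=0$.

We construct an odd function $f$, constant near each integer, together with numbers $h_0>h_1>\cdots$ and the initial guesses. Begin with $f=0$ on $[-1,1]$.

*Stage $j\ge1$.* Suppose $f$ is defined on $[-j,j]$. Let $f_j$ be its extension by constants, and let $K_j$ be the value of $K(\infty)$ for $f_j$, with $V=0$. Then $0\le f_j'\le K_j$. Choose $h_j<h_{j-1}$ so that

$$(j+3)K_j\le h^{-1/8}\quad\text{and}\quad\psi(h)\ge(j+3)^2\qquad\text{for }h\le h_j. \tag{A.9}$$

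For $h_j<h\le h_{j-1}$, assign the initial guess $v^{(0)}=(j+\frac32)a^h$.

Each of the finitely many meshes with $h_j<h\le h_0$ now has an initial guess. On each, consider the first outer iterate whose maximum norm exceeds $j$, if there is one. This iterate is determined by $f$ on $[-j,j]$. Choose a nondegenerate closed interval $I_j\subset(j,j+1)$ that contains the modulus of no entry of any of these vectors.

Extend $f$ smoothly and monotonically to $[j,j+1]$, with $f'=0$ there outside $I_j$. We take $f(j+1)$ so large that the following holds on each of these meshes, for any nondecreasing odd continuation of $f$:

(∗) If $j+1<|v|_\infty\le j+2$ and $f'(v)\le K_j$, an outer step of any length from $v$ produces a vector of maximum norm greater than $j+3$.

To see that this is possible, note that a step of $M$ sweeps is $-(I-H(v)^M)J(v)^{-1}F(v)$. For a fixed mesh, $\|H\|_J$ is bounded away from $1$ on the compact set $0\le Q\le K_jI$. The step therefore has maximum norm at least $c(h,K_j)|F(v)|_\infty$, uniformly in $M$. Since

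$$|F(v)|_\infty\ge h^2f(j+1)-8(j+2),$$

a sufficiently large $f(j+1)$ gives (∗). This completes the construction.

*Divergence.* Say that an outer iterate $v$ *escapes at level $i$* if $h>h_i$, if $i+1<|v|_\infty\le i+2$, and if all earlier outer iterates have maximum norm at most $i$.

Such a $v$ is the first iterate to exceed $i$ and also the first to exceed $i+1$. The moduli of its entries avoid $I_i$ and $I_{i+1}$, so $f'(v)\le K_i$. By (∗), the next iterate escapes at some level $i'\ge i+2$. It is therefore enough to find one escaping iterate.

Let $h_j<h\le h_{j-1}$ with $j$ large, and run the method with $f_{j-1}$ in place of $f$. By (3.4) and (A.9), Lemma A.5 applies with $R=\infty$ and $\alpha=Cjh^{1/2}$, because $K_{j-1}^2\alpha\le Ch^{1/4}$. It gives

$$|y_t|_\infty\le Ch^{3/8}\ln(1/h).$$

By Lemma A.3, the iterates before time $T$ have maximum norm at most $(1-c)(j+\frac32)+o(1)\le j-1$. The iterate at time $T$ has maximum norm $j+\frac32+o(1)$.

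The runs with $f_{j-1}$ and $f$ therefore agree through time $T$, and that iterate escapes at level $j$. Finally, (A.9) gives $|v^{(0)}|_\infty\le Cjh\le h\psi(h)$ for large $j$. ∎

**Proof of Theorem 4.4:** Here $v^*=0$. We show that a tall spike forms, and then that each outer step can lower it by at most $3$.

*Formation of the spike.* Let $T=t_k$ be the first outer time with $T\ge n/2$. Then $T\le n$ and $t_{k-1}\le T/2$. Take $v^{(0)}=\sigma a$, where $a$ comes from Lemma A.3 and $\sigma=cr/h$, with $c$ chosen so that $|v^{(0)}|_\infty\le r$. Then $|a_t|_q\le Cqr$ for $t\le T/2$.

Suppose that $l\le k-1$ and $\|y_{t_l}\|_J\le r$. Then $|e_l|_q\le Cqr$. Since $\Gamma_l=\cosh e_l-1$, for small $r_0$ we have

$$|\Gamma_l|_4\le\sum_{j\ge1}\frac{|e_l|_{8j}^{2j}}{(2j)!}\le\sum_{j\ge1}\frac{(8Cjr)^{2j}}{(2j)!}\le Cr^2.$$

Lemma A.4 thus applies during step $l$, with

$$\Xi_t\le Cr^2\big(r+|a_t|_4+|a_{t+1}|_4\big).$$

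Induction on $l$ gives $\|y_t\|_J\le Cr^3\le r$ for $t\le t_{k-1}$.

During the remaining step, (3.4) gives $|a_t|_4\le|a_t|_2^{1/2}|a_t|_\infty^{1/2}\le Crh^{-3/4}$. Hence

$$|y_T|_\infty\le Cr^3h^{-3/4}\ln(1/h)=o(\sigma).$$

By Lemma A.3(i), $|v^{(k)}|_\infty\ge\sigma/2$.

The earlier errors are not small either. Indeed, (3.4) gives $|a_t|_2\ge ch|a_T|_\infty\ge cr$ for $t\le T$. Therefore

$$|v^{(l)}|_2\ge cr-Cr^3\ge cr/2\qquad(l<k). \tag{A.10}$$

*Decay of the spike.* Let $v$ be any outer iterate with $\mu=|v|_\infty\ge10\ln(1/h)$, attained at $x$. Let $d_s$ be the correction after $s$ sweeps of the next step, so that

$$d_s=-(I-H(v)^s)J(v)^{-1}F(v).$$

As a quadratic form, $J(v)$ dominates both $A$ and $h^2\operatorname{diag}\cosh v$. Since $\|H(v)\|_{J(v)}<1$,

$$\|d_s\|_A\le2\|F(v)\|_{J(v)^{-1}}\le2\|v\|_A+2(\cosh\mu)^{1/2}\le Ce^{\mu/2}.$$

In particular, $|d_s|_\infty\le Ch^{-1}e^{\mu/2}$.

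With $D_x=4+h^2\cosh\mu$, the sweep at $x$ reads

$$d_{s+1}(x)=(1-\omega)d_s(x)+\frac{\omega}{D_x}\big(-F(v)+Ld_{s+1}+L^Td_s\big)(x).$$

We sum this recurrence, treating the constant term exactly and estimating the others in modulus. Since $|F(v)(x)|\le8\mu+h^2\sinh\mu$, we obtain

$$|d_s(x)|\le\frac{2|F(v)(x)|}{D_x}+\frac{4\omega}{(2-\omega)D_x}\sup_j|d_j|_\infty\le2+C\mu h^{-2}e^{-\mu}+Ch^{-4}e^{-\mu/2}\le3.$$

The next outer iterate thus has maximum norm at least $\mu-3$, whatever the number of sweeps.

Choose $C_1$ so that $\sigma/4\ge10\ln(1/h)$. For $k\le l\le k+\sigma/12$ we then have $|v^{(l)}|_\infty\ge\sigma/4$, and so $|v^{(l)}|_2\ge h\sigma/4\ge cr$. Together with (A.10), this proves the theorem. ∎
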